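# The Cost of Inexact Augmented Lagrangian Minimization in Bang–Bang Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the work needed to minimize an augmented Lagrangian globally, to accuracy $r$, over the bang–bang controls of an analytic system with $q$ modes. The horizon and the analyticity bounds are fixed, while the state dimension and the number of switchings are arbitrary. We give an algorithm whose work is polynomial in the dimension times $\exp\exp\big((\gamma+o(1))\sqrt{\ln(1/r)}\big)$. Here $\gamma=\sqrt{2\ln q}$ for the sharp Lagrangian with Lipschitz data, and $\gamma=\sqrt{\ln q}$ for the proximal Lagrangian with $C^{1,1}$ data. Under the Exponential Time Hypothesis neither constant can be lowered, even for linear vector fields and affine terminal constraints. Under the same hypothesis, $\sqrt{2\ln q}$ is also the best constant for solving the constrained problem itself to a given tolerance, by any deterministic method.

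**Key words:** Sharp augmented Lagrangian, Inexact minimization, Bang–bang control, Global optimization, Computational complexity.

**Mathematical Subject Classification:** 90C26; 49M29; 93B40; 68Q17

## 1 Introduction

Let a control system switch among $q\ge2$ vector fields,
$$\dot z(t)=F_{i(t)}(z(t)),\qquad z(0)=z_0\in\mathbb R^n,\qquad i(t)\in\{1,\dots,q\}.\tag{1}$$
Let $X$ be the closure of the set of states reachable in time at most $1$ with finitely many switchings. Our subject is the problem
$$(P)\qquad\text{Minimize } f_0(z)\ \text{ subject to } z\in X,\ f(z)=0 .$$
A single input with values $\pm1$ corresponds to $q=2$. Time can be appended to the state, and a bounded horizon can be scaled to $1$, so time-optimal problems are included.

Burachik, Kaya and Mammadov [4] introduced the inexact modified subgradient (IMSG) algorithm for equality constrained problems over a compact set. Each iteration minimizes the sharp augmented Lagrangian globally, up to an error $r$. They proved convergence, and their analysis has been extended in [3, 5]. Their purpose was to save work. They observed savings on test problems, among them a time-optimal bang–bang problem with four arcs, using a local solver. Two questions remain. How much does a guaranteed $r$-minimization cost? Does the answer depend on the choice of Lagrangian?

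We answer both questions for analytic systems, in the worst case over all dimensions and with no bound on the number of arcs. For fixed $q$ and fixed bounds on the data, the work is at most
$$n^{O(1)}\exp\exp\Big((\gamma+o(1))\sqrt{\ln(1/r)}\Big).\tag{2}$$
We obtain $\gamma=\sqrt{2\ln q}$ for Lipschitz objectives, such as the sharp Lagrangian. We obtain $\gamma=\sqrt{\ln q}$ for objectives with a Lipschitz gradient, such as the proximal Lagrangian of a smooth problem (Theorem 3.1). Under the Exponential Time Hypothesis (ETH), both constants are optimal for every $q\ge2$ (Theorem 4.2). The proximal subproblem is thus cheaper at equal accuracy. At the accuracies that guarantee a given tolerance in $(P)$, the two constants coincide, and under ETH no method has a smaller one (Corollary 5.1).

The known methods that avoid a grid in the state space pay heavily for accuracy. The max-plus method of McEneaney [13] and the tree algorithm analyzed by Saluzzi, Alla and Falcone [17] have dimension-free bounds that are exponential in the number of time steps; see also [7, 10]. Grüne and Kloeden [11] use iterated integrals of the control to obtain schemes of any order. Enumeration with a scheme of fixed order still takes time exponential in a power of $1/r$, whereas (2) is $n^{O(1)}\exp(r^{-o(1)})$. NP-hardness results in control are surveyed in [2]. We know of no earlier matching bounds on the running time in terms of the accuracy.

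We represent controls by their signatures [6, 9]; economical representations of this kind are studied by Ferrucci, Perrée and Lyons [8]. Given a packing estimate, the Lipschitz case is a search through a net. Our two main contributions are the following.

- For smooth objectives, a recursion over time intervals reaches accuracy $r$ while using only a net of mesh about $\sqrt r$.
- A reduction makes a bang–bang control store Boolean variables that affine terminal constraints can read. The resulting gap is as large as the upper bound permits.

Section 2 fixes the assumptions and relates trajectories to signatures. Section 3 presents the algorithm and bounds its work. Section 4 proves the lower bounds. Section 5 draws the consequences for $(P)$ and the IMSG algorithm.

## 2 Framework and Preliminaries

A *control* $w$ is a finite sequence of arcs $(i_1,\xi_1),\dots,(i_k,\xi_k)$, each consisting of a mode and a nonnegative duration. We write $\mathcal W(t)$ for the controls of total duration at most $t$, and $z(w)$ for the terminal state of (1). The concatenation of two controls is $ww'$. The *dilate* $t\cdot w$ has all durations multiplied by $t$. Norms on $\mathbb R^n$ and $\mathbb C^n$ are Euclidean.

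**(H1)** The trajectories exist for all $w\in\mathcal W(1)$. Each $F_i$ extends holomorphically to the points of $\mathbb C^n$ at distance less than $1$ from $X$, and $\|F_i\|\le M$ there, where $M\ge1$.

The radius $1$ is a choice of units. After scaling, (H1) holds for the van der Pol system of [4, Problem 3] on any bounded horizon. It holds with $M=4$ when $\|z_0\|\le1$ and the $F_i$ are linear of norm at most $1$.

Let $\Omega\subset\mathbb R^n$ be a bounded open convex set containing all real points at distance less than $1$ from $X$. A function $\varphi:\Omega\to\mathbb R$ is of *class 1* with constant $G$ if it is $G$-Lipschitz. It is of *class 2* if, in addition, it has a $G$-Lipschitz gradient. An *$r$-minimizer* of $\varphi$ is a control $w\in\mathcal W(1)$ with $\varphi(z(w))\le\min_X\varphi+r$.

The sharp ($j=1$) and proximal ($j=2$) Lagrangians [16, Chapter 11] are
$$L_j(z,u,c):=f_0(z)+c\|f(z)\|^j-\langle u,f(z)\rangle .\tag{3}$$
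If $f_0$ and $f$ are Lipschitz on $\Omega$, then $L_1(\cdot,u,c)$ is of class 1. If their derivatives are also Lipschitz, then $L_2(\cdot,u,c)$ is of class 2. In both cases $G=O(1+c+\|u\|)$.

Let $\mathcal A_K$ be the algebra of polynomials in noncommuting letters $e_1,\dots,e_q$, with all words longer than $K$ set to zero. For $A=\sum_\alpha A_\alpha\alpha$, where $\alpha$ runs over words, put $\|A\|_1=\sum_\alpha|A_\alpha|$. This norm is submultiplicative. The *signature* of $w$ is
$$S(w):=\exp(\xi_1e_{i_1})\cdots\exp(\xi_ke_{i_k})\in\mathcal A_K .$$
Its coefficients are the iterated integrals of the indicator functions of the modes. They are nonnegative, and if $w$ has duration $t$, those of degree $k$ add up to $t^k/k!$. Clearly $S(ww')=S(w)S(w')$.

Put $\rho(w,w')=\|S(w)-S(w')\|_1$. For controls in $\mathcal W(t)$,
$$\rho(w_1w_2,w_1'w_2')\le\exp(t)\,[\rho(w_1,w_1')+\rho(w_2,w_2')].\tag{4}$$
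Since all signatures have constant term $1$,
$$\rho(t\cdot w,t\cdot w')\le t\,\rho(w,w')\qquad(0\le t\le1).\tag{5}$$

Define the iterated derivatives $F_\alpha$ by $F_{e_i}=F_i$ and $F_{e_i\alpha}=(DF_\alpha)F_i$. An *operation* is an arithmetic operation, a comparison, or one evaluation of $F_\alpha$, $DF_\alpha$, $\varphi$ or $\nabla\varphi$. In Sections 2 and 3, $C$ denotes constants depending only on $q$ and $M$.

Set $N=\lceil12MK\rceil$ and
$$\Theta(z,A):=z+\sum_{1\le|\alpha|\le K}N^{-|\alpha|}A_\alpha F_\alpha(z).\tag{6}$$
For $\mathbf A=(A_1,\dots,A_N)$, let $\hat z_0=z_0$, $\hat z_k=\Theta(\hat z_{k-1},A_k)$ and $\hat z(\mathbf A)=\hat z_N$. We use the norm $\|\mathbf A\|=\max_k\|A_k\|_1$.

For $\mathbf w\in\mathcal W(1)^N$, let $S(\mathbf w)=(S(w_1),\dots,S(w_N))$, and let $[\mathbf w]$ be the concatenation of the controls $N^{-1}\cdot w_k$. The controls $[\mathbf w]$ are exactly those of $\mathcal W(1)$.

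**Lemma 2.1** *Assume (H1), let $K$ be large enough in terms of $M$, and put $\mathbf S=S(\mathbf w)$ with $\mathbf w\in\mathcal W(1)^N$.*

*(a) $\|\hat z(\mathbf S)-z([\mathbf w])\|\le CN/K!$ and $\|D\hat z(\mathbf S)\|\le CN$.*

*(b) If $\beta:=\|\mathbf A-\mathbf S\|\le1/(CN)$, then $\hat z(\mathbf A)$ is defined and lies within $1/4$ of $X$. Moreover,*
$$\|\hat z(\mathbf A)-\hat z(\mathbf S)\|\le CN\beta,\qquad\|\hat z(\mathbf A)-\hat z(\mathbf S)-D\hat z(\mathbf S)(\mathbf A-\mathbf S)\|\le CN^2\beta^2 .$$

**Proof.** Let $U$ be the complex $1/2$-neighbourhood of $X$, and let $|\alpha|=k$. Apply Cauchy's estimate $k-1$ times, shrinking the neighbourhood by $1/(2k)$ each time. This gives $\|F_\alpha\|\le(2kM)^k$ on $U$. Hence $N^{-k}\|F_\alpha\|\le1$ for $k\le K+1$. We draw three conclusions.

First, $\|\Theta(z,A)-\Theta(z,A')\|\le\|A-A'\|_1$ for $z\in U$.

Second, on $U$ we have
$$\|\Theta(z,S(w_k))-z\|\le\sum_{l\ge1}\frac{(2lM/N)^l}{l!}\le\frac{12M}N.$$
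By Cauchy's estimate, $\Theta(\cdot,S(w_k))$ is $(1+48M/N)$-Lipschitz on each ball of radius $1/4$ centred in $X$.

Third, let $z_k\in X$ be the true state after $k$ pieces of $[\mathbf w]$. Iterating the fundamental theorem of calculus gives the Chen–Fliess expansion $z_k=\Theta(z_{k-1},S(w_k))+\text{remainder}$. The remainder consists of iterated integrals of the $F_\alpha$ with $|\alpha|=K+1$ along the trajectory, so its norm is at most $1/(K+1)!$.

Consequently, even for complex $\mathbf A$,
$$\|\hat z_k-z_k\|\le(1+48M/N)\|\hat z_{k-1}-z_{k-1}\|+\beta+1/K!$$
as long as the errors stay below $1/4$. By induction they are at most $\exp(48M)N(\beta+1/K!)$, provided that $\beta$ and $1/K!$ are at most $\beta_0:=\exp(-48M)/(10N)$. Taking $\beta=0$ gives the first estimate.

The map $\hat z$ is therefore holomorphic on the ball of radius $\beta_0$ about $\mathbf S$, and stays within $1/5$ of $z([\mathbf w])$ there. Cauchy's estimates along complex lines give the remaining assertions. □

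## 3 The Splitting Algorithm

We first construct a net of controls. It does not depend on the system or on the objective.

**Lemma 3.1** *Let $0<\delta\le1/4$ and $l=\ln(1/\delta)$. For every $K$, a subset of $\mathcal W(1)$ whose pairwise distances exceed $\delta$ has at most*
$$\Phi(\delta):=\exp\big(Cl^{3/2}\exp\sqrt{2l\ln q}\,\big)$$
*elements.*

**Proof.** We use the submultiplicative norms $\|A\|_{(s)}=\sum_\alpha q^{s|\alpha|}|A_\alpha|$. Fix an integer $b$ and put $\eta=q^{-b(b+1)/2}$.

For $0\le s\le b$, cut $w\in\mathcal W(1)$ into $q^s$ pieces of equal duration. For each piece $y$ at depth $s\ge1$, record the integers
$$\lfloor q^{s|\alpha|}S_\alpha(y)/\eta\rfloor,\qquad1\le|\alpha|\le b-s.$$
There are at most $2bq^b$ of them, all in $[0,1/\eta]$. So there are at most $\exp(Cb^3q^b)$ possible records.

Suppose that $w$ and $w'$ have the same record. Let $D_s$ be the largest value of $\|S(y)-S(y')\|_{(s)}$ over corresponding pieces at depth $s$. Then $D_b\le6$. Separating the recorded degrees from the others gives, at depth $s\ge1$,
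$$\|S(y)-S(y')\|_{(s-1)}\le b\eta+q^{-(b-s+1)}D_s .$$
A piece at depth $s-1$ consists of $q$ such pieces, whose signatures have $\|\cdot\|_{(s-1)}$-norm at most $\exp(1/q)$. Telescoping the product gives
$$D_{s-1}\le3q\,\big(b\eta+q^{-(b-s+1)}D_s\big).$$
Hence $\rho(w,w')=D_0\le(b^2+6)(3q)^b\eta$. This is at most $\delta$ for some $b\le\sqrt{2l/\ln q}+C$. For that $b$, distinct elements of the subset have distinct records. □

Let $\delta\le1/4$ be a power of $2$, and let $J$ be the least integer with $(q+2)2^{-J}\le\delta^2$. Let $\mathcal B$ consist of the controls in $\mathcal W(2^{-J})$ that run the modes $1,\dots,q$ in order, for durations that are multiples of $4^{-J}$. It has $\delta^{-O(1)}$ elements.

Given a control in $\mathcal W(2^{-J})$, round down the total time that it spends in each mode. The resulting element of $\mathcal B$ has a signature that differs by at most $q4^{-J}$ in degree one, and by at most $2\cdot4^{-J}$ in the higher degrees. So $\mathcal B$ is a $2^{-J}\delta^2$-net of $\mathcal W(2^{-J})$.

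We put $\kappa_s=\exp(2^{-s-1})$ and note that $\prod_{s\ge0}\kappa_s<3$.

**Lemma 3.2** *Let $\delta'=\delta/(12J)$. A $\delta$-net $\mathcal C$ of $\mathcal W(1)$ with $|\mathcal C|\le\Phi(\delta')$ can be built in a number of operations polynomial in $\Phi(\delta')$, $1/\delta$ and $q^K$.*

**Proof.** Start from the list $\mathcal B$ at level $J$. For $s=J-1,\dots,0$, form all concatenations of two controls from level $s+1$. Keep, greedily, a maximal subset with pairwise distances greater than $2^{-s}\delta'$. By (5) and Lemma 3.1, this subset has at most $\Phi(\delta')$ elements.

By (4), it is a $2^{-s}E_s$-net of $\mathcal W(2^{-s})$, where $E_J=\delta^2$ and $E_s=\kappa_sE_{s+1}+\delta'$. Thus $E_0\le3(\delta^2+J\delta')\le\delta$. □

By (5), $\mathcal C_s:=2^{-s}\cdot\mathcal C$ is a $2^{-s}\delta$-net of $\mathcal W(2^{-s})$.

The next procedure minimizes a linear functional $\lambda$ on $\mathcal A_K$ near a control $y\in\mathcal C_s$. Once the two halves of a control are known to within $\delta$, their interaction is of order $\delta^2$, and they can be optimized separately. The recursion has the shape of Savitch's reachability algorithm [18]. A square-root gain from smoothness also occurs in semiconvex approximation [10].

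**Procedure LOCAL$(s,\lambda,y)$:**

**(a)** If $s=J$, return a minimizer of $\lambda(S(w))$ over the $w\in\mathcal B$ with $\rho(w,y)\le2^{1-J}\delta$.

**(b)** If $s<J$, consider all $y_1,y_2\in\mathcal C_{s+1}$ with $\rho(y_1y_2,y)\le3\cdot2^{-s}\delta$. For each pair compute
$$w_1=\mathrm{LOCAL}\big(s+1,\lambda(\,\cdot\,S(y_2)),y_1\big),\qquad w_2=\mathrm{LOCAL}\big(s+1,\lambda(S(y_1)\,\cdot\,),y_2\big).$$
Return the concatenation $w_1w_2$ with the least value of $\lambda(S(w_1w_2))$.

**Proposition 3.1** *Let $\Delta=9(J+1)\delta$, and let $\|\lambda\|$ denote the norm dual to $\|\cdot\|_1$. The call LOCAL$(0,\lambda,y)$ returns a control $w\in\mathcal W(1)$ with $\rho(w,y)\le\Delta$ such that*
$$\lambda(S(w))\le\lambda(S(\bar w))+6\|\lambda\|\Delta^2$$
*for every $\bar w\in\mathcal W(1)$ with $\rho(\bar w,y)\le\delta$. It makes at most $(2|\mathcal C|^2)^{J+1}$ calls.*

**Proof.** Consider a call at level $s$, and let $\bar w\in\mathcal W(2^{-s})$ satisfy $\rho(\bar w,y)\le2^{-s}\delta$. If $s=J$, the point of $\mathcal B$ nearest to $\bar w$ is a candidate in (a). If $s<J$, split $\bar w$ into halves $\bar w_1,\bar w_2$, and choose $y_1,y_2\in\mathcal C_{s+1}$ within $2^{-s-1}\delta$ of them. By (4), this pair is considered in (b). Taking $\bar w=y$ shows that the candidate lists are never empty.

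By (4) again, the output at level $s$ lies within $2^{-s}\Delta_s$ of $y$, where $\Delta_J=2\delta$ and $\Delta_s=\kappa_s\Delta_{s+1}+3\delta$. Hence $\Delta_s\le\Delta$.

We show by downward induction that the value of the output exceeds $\lambda(S(\bar w))$ by at most $2^{-s}E_s\|\lambda\|$, where
$$E_J=\delta^2,\qquad E_s=\kappa_sE_{s+1}+2^{-s-1}\Delta^2.$$
The case $s=J$ follows from the mesh of $\mathcal B$. For $s<J$, take the pair $y_1,y_2$ chosen above and write
$$S(w_1w_2)=S(w_1)S(y_2)+S(y_1)S(w_2)-S(y_1y_2)+[S(w_1)-S(y_1)][S(w_2)-S(y_2)].$$
Subtract the same identity for $\bar w_1\bar w_2$ and apply $\lambda$. The two recursive functionals have norm at most $\kappa_s\|\lambda\|$, so the first two terms contribute at most $2^{-s}\kappa_sE_{s+1}\|\lambda\|$. The two products of differences contribute at most $2\cdot4^{-s-1}\Delta^2\|\lambda\|$. This completes the induction, and $E_0\le3(\delta^2+\Delta^2)\le6\Delta^2$.

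Finally, each call makes at most $2|\mathcal C|^2$ calls at the next level. □

Let $\varphi$ be of class $j\in\{1,2\}$ with constant $G$. Put $\ell=\ln(G/r)$ and $\Psi=\varphi\circ\hat z$.

**The Splitting Algorithm:**

**Step 0** (Net) Set $K=\lceil\ell\rceil$. Let $\delta$ be the largest power of $2$ with $\delta^j\le r/(C_0G\ell^4)$, where $C_0=C_0(q,M)$ is large. Build $\mathcal C$.

**Step 1** (Candidates) For each $\mathbf y\in\mathcal C^N$, form a candidate $\mathbf w$ as follows.

- If $j=1$, set $\mathbf w=\mathbf y$.
- If $j=2$, let $\lambda_k$ be the derivative of $\Psi$ with respect to $A_k$ at $S(\mathbf y)$, and set $w_k=\mathrm{LOCAL}(0,\lambda_k,y_k)$ for $k=1,\dots,N$.

**Step 2** (Selection) Return $[\mathbf w]$ for the candidate with the least value of $\Psi(S(\mathbf w))$.

**Theorem 3.1** *Assume (H1), let $\varphi$ be of class $j\in\{1,2\}$ with constant $G$, and let $\ell=\ln(G/r)$ be large enough in terms of $q$ and $M$. The Splitting Algorithm returns an $r$-minimizer of $\varphi$ within*
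$$n^{O(1)}\exp\Big(C\ell^{5/2}\exp\sqrt{(2/j)\,\ell\ln q}\Big)$$
*operations.*

**Proof.** Both $N$ and $J$ are $O(\ell)$. Take any $\bar{\mathbf w}\in\mathcal W(1)^N$, choose $\mathbf y\in\mathcal C^N$ with $\rho(\bar w_k,y_k)\le\delta$ for all $k$, and let $\mathbf w$ be the candidate formed from $\mathbf y$.

For $j=1$, Lemma 2.1 gives $\Psi(S(\mathbf w))\le\Psi(S(\bar{\mathbf w}))+CGN\delta$.

For $j=2$, the same lemma gives $\|\lambda_k\|\le CGN$. It also shows that, within distance $\Delta$ of $S(\mathbf y)$, the function $\Psi$ differs from its linearization at $S(\mathbf y)$ by at most $CGN^2\Delta^2$. Both $S(\mathbf w)$ and $S(\bar{\mathbf w})$ lie within that distance. Summing the inequality of Proposition 3.1 over $k$, we obtain
$$\Psi(S(\mathbf w))\le\Psi(S(\bar{\mathbf w}))+CGN^2\Delta^2.$$

In both cases the error is at most $r/2$ if $C_0$ is large. Replacing $\Psi(S(\cdot))$ by $\varphi(z([\cdot]))$ changes each value by at most $CGN/K!\le r/4$. Since $\bar{\mathbf w}$ was arbitrary, the output is an $r$-minimizer.

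The work is $n^{O(1)}\Phi(\delta')^{O(\ell)}$, because $q^K$ and $1/\delta$ are $\exp(O(\ell))$. Since $\ln(1/\delta')=\ell/j+O(\ln\ell)$, the bound follows from Lemma 3.1. □

**Remark 3.1** Suppose that the $F_i$ are linear, that $\varphi$ is linear or equals $\|f\|^j$ with $f$ affine, and that the data are rational. Comparing squares of norms, the algorithm then handles only rational numbers whose length is polynomial in the input length and in $G/r$. So Theorem 3.1 also bounds the running time on a Turing machine, with $n$ replaced by the input length. This is the model of the next section.

## 4 Optimality of the Constants

In *monotone one-in-three satisfiability* we are given $\nu$ Boolean variables and a list of triples of them, called clauses. We ask for an assignment with exactly one true variable in each clause. ETH asserts that for some $s>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{s\nu})$. By the sparsification lemma [12] and Schaefer's linear-size reduction [19], ETH implies that monotone one-in-three satisfiability cannot be decided in time $2^{o(\nu)}$.

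Our hard instances use the system
$$z\in\mathcal A_K,\qquad z_0=1,\qquad F_i(z)=ze_i .\tag{7}$$
Its fields are linear, with Euclidean operator norm at most $1$, and $z(w)=S(w)$. The *size* of a polynomial or an affine map is the sum of the absolute values of all its coefficients.

**Theorem 4.1** *Fix $q\ge2$ and $\eta>0$. From an instance of monotone one-in-three satisfiability with $\nu$ variables, $\nu$ large, one can compute in polynomial time an integer $K=O(\ln\nu)$, a rational affine map $f$ on $\mathcal A_K$ of size at most $1$, and a rational $\varepsilon>0$ with*
$$\ln(1/\varepsilon)\le(1+\eta)\frac{(\ln\nu)^2}{2\ln q},$$
*such that the following hold for system (7).*

*(a) If the instance is satisfiable, then $f(z(w))=0$ for some $w\in\mathcal W(1)$.*

*(b) Otherwise $\|f\|\ge\varepsilon$ on $X$.*

The control in (a) tours a tree with a leaf for each variable. Certain functions of the running signature, which we call registers, identify the current leaf. At each true variable the control makes a short test loop. The constraints count these loops, and they exclude fractional loops.

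### 4.1 Loops and registers

Durations cannot be negative, so commutators are not directly available. We get around this with a semigroup identity of the kind that goes back to Mal'cev and to Neumann and Taylor [14].

**Lemma 4.1** *Let $g_1,g_2,\dots\in\mathcal A_k$ have constant term $1$. A product of at most $2^l$ factors $g_i^{\pm1}$ can be written as $AB^{-1}$, where $A$ and $B$ are products of at most $2^{kl}$ factors $g_i$, without inverses.*

**Proof.** The case $l=0$ is clear. For the induction step, consider $A_1B_1^{-1}A_2B_2^{-1}$. Put $U_0=B_1$, $V_0=A_2$, $U_{i+1}=U_iV_i$ and $V_{i+1}=V_iU_i$. Since
$$U_{i+1}-V_{i+1}=[U_i-V_i,\,V_i-1],$$
the difference $U_i-V_i$ has no terms of degree at most $i$. Thus $U_k=V_k$.

This equality has the form $B_1U=A_2V$, where $U$ and $V$ are products of $2^k-1$ factors equal to $B_1$ or $A_2$. Therefore $A_1B_1^{-1}A_2B_2^{-1}=(A_1U)(B_2V)^{-1}$, and the bound on the number of factors is multiplied by at most $2^k$. □

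Let $v(t)=1$ in mode 1 and $v(t)=-1$ in the other modes. Consider the double integrator
$$\dot x=v,\qquad\dot y=x,\qquad x(0)=y(0)=0 .$$
The variables $x$ and $y$ are linear functions of the running signature, of degrees $1$ and $2$. The quantity $I_+=y-x^2/2$ is constant on arcs of mode 1, and $I_-=y+x^2/2$ is constant on the other arcs.

A *loop* is a control with rational durations that ends at $x=y=0$. Concatenations and rational dilates of loops are loops, and dilation by $t$ multiplies $I_\pm$ by $t^2$. Reversing the order of the arcs of a loop gives a loop through the states $(-x,y)$, with the same values of $I_\pm$.

Every control with rational durations can be extended to a loop, and the extension depends only on the final $(x,y)$. Indeed, one arc brings $x$ to $0$. A pair of opposite arcs of duration $\xi$ then changes $y$ by $\pm\xi^2$, and every rational number is a difference of two rational squares.

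The *test loop* is $w_*=((2,1),(1,2),(2,1))$. On its first and last arcs $I_-=0$. On its middle arc $I_+=-1$, and $x$ runs from $-1$ to $1$.

Let $Q$ be the dimension of the space of homogeneous Lie polynomials of degree $d$ in $q$ letters. This space is spanned by nested brackets of letters, and Witt's formula gives $Q\sim q^d/d$; see [15]. So
$$\beta:=\frac{\ln(Q-1)}d\longrightarrow\ln q\qquad(d\to\infty).$$
From now on $d$ is large and fixed, and constants may depend on $q$ and $d$.

**Lemma 4.2** *There is a finite set of loops, called basic, with the following property. For every large multiple $a$ of $d$, one can compute in time $\exp(O(a^2))$ a set $\Sigma$ with $|\Sigma|\ge\frac12(Q-1)^{a/d-1}$, together with loops $w_\sigma^\pm$ and rational linear functionals $\lambda_\sigma$ on $\mathcal A_a$ for $\sigma\in\Sigma$, such that:*

*(a) Each $w_\sigma^\pm$ is a concatenation of basic loops and their reversals, and its duration is at most an integer $T=\exp(O(a^2))$. Each $\lambda_\sigma$ has size $\exp(O(a))$.*

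*(b) Let $w$ be a concatenation of dilates of these loops and of $w_*$, followed by an arc of mode 2 and an arc of mode 1, both possibly empty. Then, for each $\sigma\in\Sigma$, $\lambda_\sigma(S(w))$ is the sum of $\pm t^a$ over the factors $t\cdot w_\sigma^\pm$ of $w$.*

**Proof.** If $g-1$ and $g'-1$ have lowest homogeneous parts $U$ and $V$, then $gg'g^{-1}g'^{-1}=1+[U,V]$ up to terms of higher degree. We use this fact twice.

*Basic loops.* Take a basis $Y_1,\dots,Y_Q$ of nested brackets of degree $d$. In $\mathcal A_d$, each $1+Y_k$ is a nested commutator of the elements $\exp(e_i)$. By Lemma 4.1 it equals $S(w_k')S(w_k'')^{-1}$ for two controls with integer durations. Their signatures agree below degree $d$, so they end at the same $(x,y)$. Extending both by the same control makes them loops and leaves the quotient unchanged. These $2Q$ loops are the basic loops. In $\mathcal A_a$, their quotients are $g_k=1+Y_k+\text{higher terms}$.

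*The loops $w_\sigma^\pm$.* Let $\Sigma_0=\{1,\dots,Q-1\}^{a/d-1}$. For $\sigma\in\Sigma_0$ put
$$Z_\sigma=[Y_{\sigma_1},[Y_{\sigma_2},\dots[Y_{\sigma_{a/d-1}},Y_Q]\dots]].$$
Fix rational functionals $Y_k^*$ dual to the $Y_k$. Let $Z_\sigma^*=Y_{\sigma_1}^*\otimes\dots\otimes Y_{\sigma_{a/d-1}}^*\otimes Y_Q^*$, acting on the part of degree $a$. Exactly one product in the expansion of $Z_\sigma$ ends in $Y_Q$. Hence the $Z_\sigma^*$ are dual to the $Z_\sigma$. Their sizes are $\exp(O(a))$.

In $\mathcal A_a$, the element $1+Z_\sigma$ is a nested commutator of the $g_k$. It is thus a product of at most $2^a$ signatures of basic loops and their inverses. Lemma 4.1 gives concatenations $w_\sigma',w_\sigma''$ of at most $2^{a^2}$ basic loops with $S(w_\sigma')=S(w_\sigma'')+Z_\sigma$.

Concatenate the blocks $w_\sigma'w_\sigma''$ over all $\sigma\in\Sigma_0$, append the reversal of the result, and call this loop $w_0$. Obtain $w_\sigma^+$ and $w_\sigma^-$ from $w_0$ by replacing the block $w_\sigma'w_\sigma''$ in the first half by $w_\sigma'w_\sigma'$ and $w_\sigma''w_\sigma''$, respectively. Since $Z_\sigma$ has top degree,
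$$S(w_\sigma^\pm)=S(w_0)\pm Z_\sigma .$$

*The functionals.* The loops $w_0$ and $w_*$ equal their own reversals. Changing the sign of every letter therefore inverts their signatures. So $\log S(w_0)$ and $\log S(w_*)$ have homogeneous parts of odd degree only. Call these parts *generators*.

There are at most two generators of each odd degree. When $q=2$, both generators of degree one are multiples of $e_1+e_2$, and we keep only one. The sum of $q^{-\deg}$ over the generators is then at most $5/6$ for $q=2$, and at most $3/4$ for $q\ge3$. Hence there is $\theta\in(1,q)$, depending only on $q$, for which the sum of $\theta^{-\deg}$ is at most $1$. By induction, there are at most $\theta^k$ products of generators of total degree $k$.

Let $W$ be the span of the elements $Ue_2^ke_1^l$ of degree $a$, where $U$ is a product of generators. Then $\dim W\le(a+1)^2\theta^a$. We take $d$ so large that $\beta>\ln\theta$. For large $a$, the vectors $(c_\sigma)$ for which $\sum c_\sigma Z_\sigma^*$ vanishes on $W$ form a space of dimension $D\ge|\Sigma_0|/2$.

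Take an integer basis matrix of this space, and a set $\Sigma$ of $D$ coordinates with nonzero minor. As in [1], exchange one coordinate whenever this more than doubles the absolute value of the minor. The entries have $\exp(O(a))$ bits, so the process stops after $\exp(O(a))$ exchanges. By Cramer's rule, the basis that is the identity on $\Sigma$ then has all its entries in $[-2,2]$. It defines functionals $\lambda_\sigma$ of size $\exp(O(a))$ that vanish on $W$ and are dual to the $Z_\sigma$, $\sigma\in\Sigma$. This proves (a).

For $w$ as in (b), the part of $S(w)$ of degree $a$ is an element of $W$ plus one term $\pm t^aZ_\sigma$ for each factor $t\cdot w_\sigma^\pm$. This proves (b). □

### 4.2 The constraints

Put
$$p=a^2,\qquad B=\Big\lfloor\frac{(Q-1)^{a/d-1}}{2p}\Big\rfloor,$$
where $a$ is the least multiple of $d$ with $B^p\ge\nu$. Then $\ln B=\beta a+O(\ln a)$ and $\ln\nu=(1+o(1))\beta a^3$. All $o(1)$ terms below refer to $a\to\infty$ and are uniform in the control.

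Label $pB$ elements of $\Sigma$ by pairs $(s,k)$ with $1\le s\le p$ and $1\le k\le B$. Assign to each variable $i$ its own leaf $(k_1,\dots,k_p)$ of the $B$-ary tree of depth $p$. Let $t_s=B^{-s}/(4pT)$.

For an arbitrary control of duration $\tau\le1$, let $S(t)$ be its signature up to time $t$. Define the *registers* and the *leaf indicators* by
$$R_{s,k}(t)=t_s^{-a}\lambda_{s,k}(S(t)),\qquad V_i(t)=\prod_{s=1}^pR_{s,k_s}(t).$$
The dominant factor in the size of $V_i$ is $\Gamma:=\prod_st_s^{-a}$. It satisfies
$$\ln\Gamma=\tfrac12ap(p+1)\ln B+O(a^5)=(1+o(1))\tfrac12\beta a^6 .\tag{8}$$

We next construct a function that vanishes during the tour and detects the test loops. Consider the values of $I_+$ on the mode 1 arcs of the basic loops, and the values of $I_-$ on their other arcs. Let $\mathcal I$ consist of the nonzero ones, multiplied by each of $t_1^2,\dots,t_p^2$. It has $O(a^2)$ elements, each of modulus at least $\exp(-O(a^3))$. Put
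$$h=2^{-a^4},\qquad\chi=\frac xh,\qquad\Pi(\zeta)=\zeta\prod_{c\in\mathcal I}\Big(1-\frac\zeta c\Big),\qquad g=h^{-8}\,\Pi(I_+)^2\,\Pi(I_-)^2 .$$
We have $\Pi(\zeta)=(1+o(1))\zeta$ for $|\zeta|\le2h^2$, and $I_-=I_++h^2\chi^2$. Therefore
$$g=(1-\chi^2)^2+o(1)\quad\text{whenever } I_+/h^2=-1+o(1)\text{ and }|\chi|\le1.\tag{9}$$

Let $\mu$ be the measure $g\,dt/h$ on $[0,\tau]$. Let $\omega$ be the mass that it gives to the loop $h\cdot w_*$, and let $\kappa$ be the $\mu$-average of $\chi^2$ on that loop. Both numbers are rational, and by (9),
$$\omega=\tfrac{16}{15}+o(1),\qquad\kappa=\tfrac17+o(1).$$

Finally, define the *defect*
$$D(t)=\big(I_+/h^2+1\big)^2+\sum_{s,k}\big(R_{s,k}^2-R_{s,k}\big)^2 .$$
The constraints are
$$\int(D+1-v)\,d\mu+g(\tau)=0,\tag{10}$$
$$\int V_i\,(\chi^2-\kappa)\,d\mu=0\qquad\text{for each variable } i,\tag{11}$$
$$\int(V_i+V_{i'}+V_{i''})\,d\mu-\omega=0\qquad\text{for each clause }(i,i',i'').\tag{12}$$

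These are affine constraints on the terminal signature. Indeed, by the shuffle identity [15], a product of signature coordinates of total degree $k$ is a sum of at most $k!$ coordinates of degree $k$. Integrating a coordinate over the time spent in mode $i$ appends the letter $e_i$. So the left-hand sides are rational affine functions of $S(\tau)\in\mathcal A_K$, with $K=a^3+O(a^2)=O(\ln\nu)$. Since $q^K=\nu^{O(1)}$, they can be computed in polynomial time.

The sizes of $g$, $D$, $\chi^2$ and $V_i/\Gamma$, as well as $1/h$ and $K!$, are all $\exp(O(a^5))$. Each coordinate of $S(t)$ lies in $[0,1]$ and is $1$-Lipschitz in $t$. We can therefore fix $\Lambda=2^{Ca^5}$, with $C$ a large integer, so that for every control:

- the left-hand side of (10) has size at most $\Lambda$, and those of (11) and (12) have size at most $\Lambda\Gamma$;
- the function $gD$ is $\Lambda$-Lipschitz in time;
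- $|V_i|(1+\chi^2)\le\Lambda\Gamma$ and $\int(1+\chi^2)\,d\mu\le\Lambda$.

Put $\varepsilon_0=\Lambda^{-20}\Gamma^{-1}$ and $\varepsilon=\Lambda^{-22}\Gamma^{-1}$. The components of $f$ are the left-hand side of (10) multiplied by $\varepsilon/\varepsilon_0$, and those of (11) and (12) multiplied by $\varepsilon\Lambda$. There are at most $1+\nu+\nu^3$ components, so $f$ has size at most $1$ for large $a$.

### 4.3 Proof of Theorem 4.1

By (8), $\ln(1/\varepsilon)=(1+o(1))(\ln\nu)^2/(2\beta)$. This gives the stated bound if $d$ is large enough in terms of $\eta$.

*(a)* Take a satisfying assignment and traverse the tree depth first. Apply $t_s\cdot w_{s,k}^+$ on entering a $k$th child at depth $s$, and $t_s\cdot w_{s,k}^-$ on leaving it. At the leaf of each true variable, apply $h\cdot w_*$ once. The duration is at most
$$\sum_{s=1}^p2B^st_sT+4h\nu=\tfrac12+4h\nu\le1.$$

By the choice of $\mathcal I$, the function $g$ vanishes except on the middle arcs of the test loops. On such an arc $v=1$ and $I_+=-h^2$. By Lemma 4.2(b), the registers of the current leaf equal $1$ there, and all other registers equal $0$. Thus $D=0$ on the arc, and $V_i$ equals $1$ for the current variable and $0$ for the others.

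Equations (10) and (11) follow. Also, $\int V_i\,d\mu$ equals $\omega$ for true variables and $0$ for false ones, which gives (12).

*(b)* Suppose that $\|f\|<\varepsilon$ somewhere on $X$. By continuity, $\|f(z(w))\|<\varepsilon$ for some $w\in\mathcal W(1)$. For this control, the left-hand side of (10) is at most $\varepsilon_0$, and those of (11) and (12) are $o(1)$. We construct a satisfying assignment.

All terms in (10) are nonnegative, so $\int gD\,dt\le\varepsilon_0$. The function $gD$ is nonnegative, is $\Lambda$-Lipschitz, and vanishes at $t=0$. Hence
$$gD\le\sqrt{2\Lambda\varepsilon_0}\le\Lambda^{-9}\quad\text{on }[0,\tau].\tag{13}$$

Call a time *good* if $D\le\Lambda^{-6}$. The other times have $\mu$-measure at most $\Lambda^6\varepsilon_0$. They contribute at most $\Lambda^7\Gamma\varepsilon_0=o(1)$ to $\int|V_i|(1+\chi^2)\,d\mu$.

At a good time, every register is within $2\Lambda^{-3}$ of $\{0,1\}$, so $V_i$ is within $4p\Lambda^{-3}$ of $\{0,1\}$. Let $E_i$ be the set of good times at which $V_i>1/2$. Since $\int(1+\chi^2)\,d\mu\le\Lambda$, the approximate equations (11) and (12) become
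$$\int_{E_i}(\chi^2-\kappa)\,d\mu=o(1),\qquad\mu(E_i)+\mu(E_{i'})+\mu(E_{i''})=\tfrac{16}{15}+o(1).\tag{14}$$

We claim that
$$\mu(E_i)\ge\tfrac14\quad\Longrightarrow\quad\mu(E_i)>1.\tag{15}$$
Assume that $\mu(E_i)\ge1/4$. Since $\kappa=1/7+o(1)$, the first relation in (14) gives a time $t_0\in E_i$ with $|\chi(t_0)|\le1/2$. By (9), $g(t_0)>1/10$.

Let $(t_-,t_+)$ be the largest interval around $t_0$ on which $g>1/10$. As $g(0)=0$ and $g(\tau)\le\varepsilon_0$, we have $g(t_\pm)=1/10$. By (13), every time in $[t_-,t_+]$ is good. Since $V_i$ is continuous, the whole interval lies in $E_i$.

For $|\chi|\le3/4$ we have $(1-\chi^2)^2>0.19$. So (9) forces $|\chi(t_\pm)|>3/4$. Moreover, (10) gives
$$h^{-1}\int_{t_-}^{t_+}(1-v)\,dt\le10\varepsilon_0,$$
so $\chi$ decreases by at most $o(1)$ on any subinterval. It follows that $\chi(t_-)<-3/4$ and $\chi(t_+)>3/4$. Using $|\dot\chi|=1/h$ and (9), we get
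$$\mu(E_i)\ge\int_{-3/4}^{3/4}(1-\chi^2)^2\,d\chi-o(1)>1,$$
because the integral exceeds $1.03$. This proves (15).

Declare variable $i$ true when $\mu(E_i)\ge1/4$. By the second relation in (14), each clause contains a true variable. By the same relation and (15), it cannot contain two. The instance is therefore satisfiable. □

**Theorem 4.2** *Assume ETH. Fix $q\ge2$, $j\in\{1,2\}$ and $0<\gamma<\sqrt{(2/j)\ln q}$. Consider rational instances with linear fields of norm at most $1$, $\|z_0\|\le1$, and $f$ affine of size at most $1$. No deterministic algorithm finds an $r$-minimizer of $\|f\|^j$, for all these instances and all $r\in(0,1)$, in time*
$$(\text{input length})^{O(1)}\exp\exp\big(\gamma\sqrt{\ln(1/r)}\big).$$
*For $j=2$, the same holds for linear objectives of size at most $1$.*

**Proof.** Apply such an algorithm to the instance of Theorem 4.1 with $r=\varepsilon^j/2$. The returned control has $\|f\|^j\le\varepsilon^j/2$ in the satisfiable case, and $\|f\|^j\ge\varepsilon^j$ otherwise. Its signature can be computed exactly from its rational durations, so we can tell the two cases apart.

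If $\eta$ is small, there is $\eta'>0$ with $\gamma\sqrt{\ln(1/r)}\le(1-\eta')\ln\nu$ for large $\nu$. The total time is then $\exp(O(\nu^{1-\eta'}))$, which contradicts ETH.

For the last assertion, the shuffle identity expresses $\|f\|^2/(2K)!$ as a linear functional of the signature in $\mathcal A_{2K}$, of size at most $1$. Since $\ln(2K)!=o((\ln\nu)^2)$, the same argument applies. □

Note that $\|f\|^j=L_j(\cdot,0,1)$ when $f_0=0$. Theorem 4.2 is therefore a lower bound for the Lagrangian subproblems themselves.

## 5 Consequences for Problem (P) and the IMSG Algorithm

Suppose that $(P)$ is feasible, with optimal value $\underline{f_0}$. Call $w\in\mathcal W(1)$ an *$\varepsilon$-solution* if
$$\|f(z(w))\|\le\varepsilon\qquad\text{and}\qquad f_0(z(w))\le\underline{f_0}+\varepsilon.$$
Say that a method *has exponent $\gamma$* if its work obeys (2) with $r$ replaced by $\varepsilon$. Evaluations of $f_0$ and $f$ count as operations.

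**Corollary 5.1** *Assume (H1), and let $f_0$ and $f$ be $1$-Lipschitz on $\Omega$.*

*(a) An $\varepsilon$-solution can be found with exponent $\sqrt{2\ln q}$.*

*(b) Suppose that a pair $(\bar u,\bar c)$ with $\bar c\ge0$ and $\min_XL_j(\cdot,\bar u,\bar c)=\underline{f_0}$ is given, and that $L_j(\cdot,\bar u,\bar c+1)$ is of class $j$. For fixed $G$ and $\|\bar u\|$, one inexact minimization of this function yields an $\varepsilon$-solution with exponent $\sqrt{2\ln q}$, whether $j=1$ or $j=2$.*

*(c) Under ETH, no deterministic algorithm in the model of Theorem 4.2 has a smaller exponent. This holds even for linear fields, affine $f$ and $f_0=0$, where $(0,0)$ is such a pair for both Lagrangians.*

**Proof.** (a) Build $\mathcal C$ as in Step 0 with $j=1$, $G=1$ and $r=\varepsilon/4$. By Lemma 2.1, every point of $X$ is within $\varepsilon/2$ of some $\hat z(S(\mathbf y))$ with $\mathbf y\in\mathcal C^N$. Each of these points is within $\varepsilon/2$ of $z([\mathbf y])$. Among those at which $\|f\|\le\varepsilon/2$, choose one with the least value of $f_0$, and return $[\mathbf y]$.

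(b) At the terminal state $z$ of an $r$-minimizer,
$$\underline{f_0}+\|f(z)\|^j\le L_j(z,\bar u,\bar c+1)\le\underline{f_0}+r .$$
So $\|f(z)\|\le r^{1/j}$ and $f_0(z)\le\underline{f_0}+r+\|\bar u\|r^{1/j}$. Take $r=(\varepsilon/(1+\|\bar u\|))^j$, with $\varepsilon\le1$. In Theorem 3.1 we then have $(2/j)\ell=2\ln(1/\varepsilon)+O(1)$.

(c) Run the algorithm on the instance of Theorem 4.1, with tolerance equal to half the gap. Stop it when its time bound is exceeded, and check its output. This decides satisfiability, and the time estimate is that of Theorem 4.2 with $j=1$. □

**Remark 5.1** With Lipschitz data and $r_k>0$, Theorem 3.1 implements the subproblem step of the IMSG algorithm with a guaranteed error. Suppose that a dual solution exists and that the step-size assumptions (A1)–(A2) of [4] hold. Then the dual sequence is bounded [4, Theorem 4.1], so one constant $G$ serves for the whole run. The net $\mathcal C$ and the points $\hat z(S(\mathbf y))$ do not depend on the dual iterate, and can be reused.

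**Remark 5.2** The saving from inexactness can now be quantified. Consider the sharp subproblems of Theorem 4.2, with input length $I$. Computing their exact minimum is NP-hard, by Theorem 4.1. Accuracy $r=I^{-O(1)}$ takes time $\exp(I^{o(1)})$. For fixed $\eta>0$, polynomial time suffices when
$$\ln(1/r)\le(1-\eta)\frac{(\ln\ln I)^2}{2\ln q}.$$

**Remark 5.3** These are worst-case results over all dimensions. The hard instances have growing dimension and an affine target set. They give no lower bound for a fixed low-dimensional system, or for a target that is a single point. The constants in Theorem 3.1 are large, and we make no claim of practical efficiency.
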